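# Phase Retrieval with Mirror Descent: Optimal Sampling and Global Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real $n$-dimensional vector from $m$ Gaussian intensity measurements by mirror descent, with a quartic kernel built from the sensing vectors. After the largest intensities are discarded, $m\gtrsim n$ measurements suffice, simultaneously for all signals. The initializers from which recovery fails form exactly one Lipschitz hypersurface. From every other initializer, the error obeys an explicit geometric bound from the first iteration on, with ratio arbitrarily close to $1/3$. Raising the step-size from $1$ to $3/2$ then gives quadratic convergence, so that for $m\asymp n$ a random start reaches accuracy $\epsilon$ in $O(\log n+\log\log(1/\epsilon))$ steps. For a fixed signal and $m\gtrsim n\log n$, nothing has to be discarded. We also show that the usual radial kernel with a dimension-independent constant step-size diverges on an open set when $m\ll n^2$, and we repair that scheme at the optimal sample size.

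## 1 Introduction

### 1.1 Problem statement and motivations

Let $n\ge2$ and $a_1,\dots,a_m\in\mathbb R^n$. Real phase retrieval is the problem

$$\text{find }\overline{\mathcal X}=\{\pm\bar x\}\text{ given }\quad y[r]=\langle a_r,\bar x\rangle^2,\quad r\in[m]=\{1,\dots,m\},\tag{PR}$$

where $\bar x\neq0$. The associated least-squares objective is a nonconvex quartic. Godeme, Fadili, Buet, Zerrad, Lequime and Amra [12] minimize it by mirror descent with the *radial kernel* of [3],

$$\psi_0(x)=\tfrac14\|x\|^4+\tfrac12\|x\|^2 .$$

Their main theorem [12, Section 3.2] concerns a fixed signal and standard Gaussian $a_r$. It asserts that for $m\gtrsim n\log^3n$ and a dimension-independent constant step-size, almost every initializer leads to $\overline{\mathcal X}$. After an unspecified number of iterations, the squared error is bounded by a geometric sequence whose ratio is dimension-independent and larger than $2/3$. With spectral initialization, the stated requirement is $m\gtrsim n\log n$.

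This leaves three questions. Can the logarithms be removed? Which initializers fail? How many iterations do the others need? We answer all three with a kernel adapted to the measurements.

### 1.2 Prior work

**Landscape analysis.** For a fixed signal and $m\gtrsim n\log n$, every second-order critical point of the least-squares objective is a solution [5, 20]. Below that order, one-point convexity fails near the solution [18]. Some modified losses have a benign landscape for $m\gtrsim n$ [4]. Such results yield convergence from almost every initializer for small step-sizes [10, 12], without bounding the time spent near saddle points.

**Random initialization.** Chen, Chi, Fan and Ma [7] proved that gradient descent from a Gaussian start needs $O(\log n+\log(1/\epsilon))$ iterations when $m\gtrsim n\log^{13}m$. Two recent works reach $m\asymp n$. Kovačević, Ji, Wu, Soltanolkotabi and Mondelli [17] obtain exact recovery in logarithmically many gradient steps, for a truncated quadratic model and a small random initialization. Chen, Shen and Xu [8] show that randomly initialized approximate message passing attains any fixed accuracy in $O(\log n)$ steps once $m/n$ exceeds about $1.13$. These analyses follow a typical trajectory for one fixed signal.

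**Difference-of-convex and Newton-type methods.** With step-size $1$, our iteration coincides with the difference-of-convex algorithm of Huang, Lai, Varghese and Xu [14]. They study convergence to a critical point, and recovery from a good initial guess. Its convex subproblem is the subject of Dragomir and Nesterov [9]. Gao and Xu [11] obtain quadratic convergence for a Gauss–Newton method from a good initial guess.

### 1.3 Contributions and relation to prior work

Our main result is Theorem 3.1. It compares with the statement in [12] as follows.

| | Stated in [12] | This paper |
|---|---|---|
| Measurements, no special initialization | $n\log^3n$ | $n$ with trimming, $n\log n$ without |
| Signals | one fixed signal | all at once, with trimming |
| Failing initializers | a null set | exactly one Lipschitz hypersurface |
| Error bound | after an unknown time | at every iteration |
| Local ratio for the squared error | above $2/3$ | $1/9$, or quadratic convergence |

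Recovering all signals requires $m\ge2n-1$ [1], so the sample size has the optimal order. Unlike [7, 8, 17], our bound holds on a single event for every signal and every initializer outside the hypersurface. To our knowledge, it is the first global rate of this kind for mirror descent or gradient descent in phase retrieval.

Some change to the scheme of [12] is necessary: Proposition 3.4 shows that its constant-step claim is false when $m\ll n^2$. Proposition 3.5 restores the conclusion for the radial kernel with two step-sizes and only $m\gtrsim n$ measurements.

Several ideas are borrowed. Trimming large intensities comes from [6]. One-sided bounds close to our Assumption 2.1 are used for landscapes in [5, 20]. Invariant cones are classical in hyperbolic dynamics [16], and [15] compares two trajectories to show that slowly escaping points form a thin set. Our main step is to show that one-sided bounds already give an invariant, expanding cone throughout the region that contains the saddle points.

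The mirror step for our kernel has no closed form, but the total cost remains nearly linear in the size of the data (Proposition 3.3). Our constants are not optimized and do not compete with the threshold in [8]. We do not treat coded diffraction patterns.

### 1.4 Paper organization

Section 2 presents the algorithm and its deterministic guarantees. Section 3 treats Gaussian measurements. The technical proofs are in Appendices A and B.

## 2 Deterministic Phase Retrieval

**Notations.** Put $e=\bar x/\|\bar x\|$, $x^\parallel=\langle x,e\rangle$ and $x^\perp=x-x^\parallel e$. The relative error is $\operatorname{err}(x)=\operatorname{dist}(x,\overline{\mathcal X})/\|\bar x\|$. The matrix $A$ has rows $a_r^\top$, and $A_J$ keeps the rows indexed by $J$. Powers of vectors are entrywise. For $Y\succeq0$ we write $\|x\|_Y^2=\langle x,Yx\rangle$.

### 2.1 Bregman toolbox

For a differentiable function $\phi$, let $D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$. A function $f$ is $L$-smooth relative to $\phi$ if $L\phi-f$ is convex [2, 19]. The mirror step $x\mapsto x^+$ with kernel $\phi$ and step-size $\gamma$ is defined by $\nabla\phi(x^+)=\nabla\phi(x)-\gamma\nabla f(x)$. If $f(\bar x)=0$, expanding the definitions gives

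$$D_\phi(\bar x,x^+)=D_\phi(\bar x,x)-\gamma D_f(\bar x,x)-\gamma f(x^+)-D_{\phi-\gamma f}(x^+,x).\tag{1}$$

### 2.2 The minimization problem and its kernel

Let $S\subset[m]$ index the measurements that are kept. Our objective and kernel are

$$f(x)=\frac1{4m}\sum_{r\in S}\big(\langle a_r,x\rangle^2-y[r]\big)^2,\qquad \psi(x)=\frac1{4m}\sum_{r\in S}\langle a_r,x\rangle^4 .$$

For $S=[m]$, $f$ is the objective of [12]. Define

$$M(x)=\frac1m\sum_{r\in S}\langle a_r,x\rangle^2a_ra_r^\top,\qquad Y=M(\bar x),\qquad \Lambda^2=\frac1m\sum_{r\in S}\|a_r\|^4 .$$

Both $Y$ and $\Lambda$ are computable from the data, and $\|M(x)\|\le\Lambda^2\|x\|^2$. We compare $M$ with $G(x)=\|x\|^2I+2xx^\top$, which is its Gaussian mean when $S=[m]$.

**Assumption 2.1.** For some $\kappa\in\,]0,1/20]$ and $\varrho=\kappa^4/7$:

- (H.1) $M(x)\succeq(1-\varrho)G(x)$ for all $x\in\mathbb R^n$;
- (H.2) $Y\preceq(1+\varrho)G(\bar x)$.

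The upper bound is required only at the signal. Note that (H.1) implies $\Lambda\ge1$.

**Lemma 2.2 (Properties of the kernel).** *Under Assumption 2.1:*

1. *$f=\psi-\frac12\|\cdot\|_Y^2+f(0)$, so $f$ is $1$-smooth relative to $\psi$.*
2. *$\nabla\psi$ is a homeomorphism of $\mathbb R^n$ and a diffeomorphism of $\mathbb R^n\setminus\{0\}$.*
3. *$\nabla\psi(\bar x)=Y\bar x$, and for all $z$,*
$$\langle\nabla\psi(z)-\nabla\psi(\bar x),z-\bar x\rangle\ge\tfrac34\|z-\bar x\|_Y^2.\tag{2}$$

*Proof.* The first claim follows by expanding the square. We have $\nabla\psi(x)=M(x)x$ and $\nabla^2\psi(x)=3M(x)$. By (H.1), $\psi$ is strictly convex with quartic growth, and its Hessian is invertible away from $0$. This gives the second claim. For (2), apply $(s^3-t^3)(s-t)\ge\frac34t^2(s-t)^2$ to each measurement. ∎

### 2.3 Mirror descent with two step-sizes

Write $F_\gamma=(\nabla\psi)^{-1}\circ(\nabla\psi-\gamma\nabla f)$ and $F=F_1$. By Lemma 2.2,

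$$F(x)=(\nabla\psi)^{-1}(Yx).$$

The map $F$ is an odd homeomorphism, and $F(tx)=t^{1/3}F(x)$ for $t>0$. The directions of the iterates therefore do not depend on their scale. Since $4f(0)=\|\bar x\|_Y^2$ is known, we can rescale any $x\ne0$ to

$$\hat x=\frac{2\sqrt{f(0)}}{\|x\|_Y}\,x .$$

> **Algorithm 1 (Mirror descent with the kernel $\psi$).**
>
> **Initialization:** $x_0\ne0$ and $k=0$.
>
> **While** $f(\hat x_k)>f(0)/(12\Lambda)^2$: set $x_{k+1}=F(x_k)$ and increase $k$.
>
> **Then** set $z_0=\hat x_k$ and $z_{j+1}=F_{3/2}(z_j)$ for $j=0,1,\dots$

### 2.4 Deterministic recovery guarantees

**Theorem 2.3.** *Let Assumption 2.1 hold. Put $q=\frac1{3(1-\kappa)}$ and $x_k=F^k(x_0)$ for all $k\ge0$. There is an odd, positively homogeneous, $1$-Lipschitz function $g$ on the hyperplane orthogonal to $\bar x$, with $|g(u)|\le\kappa\|u\|$, whose graph*

$$W=\{x:\ x^\parallel=g(x^\perp)\}$$

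*has the following properties.*

*(i) If $x_0^\parallel>g(x_0^\perp)$, then $x_k\to\bar x$. If $x_0^\parallel<g(x_0^\perp)$, then $x_k\to-\bar x$. If $x_0\in W$, the sequence converges to neither.*

*(ii) For every $x_0\notin W$ and every $k\ge0$,*

$$\operatorname{err}(\hat x_k)\le36\,\Gamma(x_0)\,q^k,\qquad\text{where}\quad \Gamma(x)=\frac{\|x^\perp\|}{|x^\parallel-g(x^\perp)|}\le\frac{\|x\|}{\operatorname{dist}(x,W)} .$$

*(iii) If $x_0\notin W\cup\overline{\mathcal X}$, then $\operatorname{err}(x_{k+1})/\operatorname{err}(x_k)\to1/3$.*

*(iv) If $x_0\notin W$, the while loop of Algorithm 1 ends no later than the first $k$ with $1296\,\Lambda\,\Gamma(x_0)q^k\le1$. Afterwards, $\operatorname{err}(z_j)\le2^{-2^j}$ for all $j\ge0$.*

The proof is in Appendix A.

**Remark 2.4.**

- An exceptional set that separates the space is unavoidable. Two attracting fixed points of a continuous map have disjoint open basins, and these cannot cover $\mathbb R^n$.
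- If $|x_0^\parallel|\ge2\kappa\|x_0^\perp\|$, then $\Gamma(x_0)\le1/\kappa$. Outside a narrow zone around the equator, the bound in (ii) is thus independent of the dimension.

## 3 Random Phase Retrieval via Mirror Descent

### 3.1 Framework

From now on the $a_r$ are independent $\mathcal N(0,I)$ vectors. For $\tau\ge1$, define the trimmed index set

$$S_\tau=\Big\{r\in[m]:\ y[r]\le\frac\tau m\sum_{s=1}^my[s]\Big\}.$$

By Markov's inequality, at most $m/\tau$ measurements are discarded.

### 3.2 Gaussian measurements

**Theorem 3.1.** *For each $\kappa\in\,]0,1/20]$ there is a constant $C=C(\kappa)$ such that the following hold.*

*(i) Let $\tau\ge C$ and $m\ge C\tau n$. With probability at least $1-3e^{-m/(C\tau)}$, Assumption 2.1 and all conclusions of Theorem 2.3 hold with $S=S_\tau$, simultaneously for all $\bar x\ne0$.*

*(ii) Fix $\bar x\neq0$ and let $m\ge Cn\log n$. With probability at least $1-4e^{-n}-n^{-2}$, they hold with $S=[m]$.*

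*(iii) Fix a matrix and a signal covered by (i) or (ii), and let $\delta,\epsilon\in\,]0,1/2]$. If $x_0$ is uniform on the unit sphere, then with probability at least $1-\delta$,*

$$\operatorname{err}(\hat x_k)\le\frac{36\sqrt n}{\delta}\,q^k\qquad\text{for all }k\ge0,$$

*and Algorithm 1 reaches relative error $\epsilon$ within $O(\log(m/\delta))+\log_2\log_2(1/\epsilon)$ mirror steps.*

**Remark 3.2.**

- The choice $\tau=C$ gives $m\gtrsim n$ and a failure probability exponentially small in $m$.
- The maps $F_\gamma$, the rescaling and the trimming commute with linear changes of variables. So Theorem 2.3(i)–(iii) also applies to $a_r\sim\mathcal N(0,\Sigma)$, for any unknown $\Sigma\succ0$, in the coordinates $\Sigma^{1/2}x$ and with the same sample sizes.

*Proof.* (i) Combine Lemma B.2 with Theorem 2.3.

(ii) Normalize $\|\bar x\|=1$. Apply Lemma B.2 with $\tau=m/(C_1n)$, where $C_1$ is its constant. It fails with probability at most $3e^{-n}$. We have $S_\tau=[m]$ whenever $\frac1m\sum_r y[r]\ge\frac12$ and $\max_ry[r]\le\tau/2$. These conditions fail with probabilities at most $e^{-m/16}$ and $2me^{-\tau/4}=2C_1n\tau e^{-\tau/4}$. For $m\ge Cn\log n$ with $C$ large, we have $\tau\ge C_1$, and the two probabilities are at most $e^{-n}$ and $n^{-2}$.

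(iii) Since $\Gamma$ is scale invariant, we may take $x_0\sim\mathcal N(0,I)$. Given $x_0^\perp$, the density of $x_0^\parallel$ is at most $1/\sqrt{2\pi}$. Hence

$$\mathbb P\big(\Gamma(x_0)>\sqrt n/\delta\big)\le\frac{2\delta\,\mathbb E\|x_0^\perp\|}{\sqrt{2\pi n}}\le\delta .$$

Now apply Theorem 2.3(ii) and (iv), using $\Lambda\le\|A\|^2\le25m$ from Lemma B.2. ∎

### 3.3 Computing the mirror step

By homogeneity, it suffices to solve $\nabla\psi(z)=p$ for unit vectors $p$. Let $P$ be the orthogonal projector onto the range of $A_S$, and put $b=mA_S(A_S^\top A_S)^{-1}p$. We use Spingarn's method of partial inverses [21]. Starting from $s_0=0$, compute

$$u_j+u_j^3=s_j,\qquad s_{j+1}=Pu_j+(I-P)u_j^3+b,\qquad z^{(j)}=(A_S^\top A_S)^{-1}A_S^\top u_j.\tag{3}$$

The first equation consists of scalar cubics, each of which we count as one operation.

**Proposition 3.3 (Mirror step computation).** *In Theorem 3.1(i), suppose also that $m\le\alpha n$. Outside a further event of probability at most $e^{-n/64}$, the following hold for all signals, with constants depending only on $\alpha$ and $\kappa$.*

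*(i) For every unit $p$ and $z=(\nabla\psi)^{-1}(p)$, we have $\|z^{(j)}-z\|\le C\exp(-j\|z\|^2/C)$.*

*(ii) From $x_0$ uniform on the sphere, with probability at least $1-2\delta$, inexact iteration of $F$ produces a point of relative error $\epsilon$ in $n^2\operatorname{polylog}(n/(\delta\epsilon))$ operations.*

See Appendix B.2 for the proof.

### 3.4 The radial kernel

The proof in [12, Appendix B.1] uses a two-sided concentration bound for $M(x)$ that is claimed uniformly in $x$. The rotation argument given there applies only to a fixed $x$. At $x=a_1/\|a_1\|$ one has $\|M(x)\|\ge\|a_1\|^4/m\approx n^2/m$, a known obstruction (see [20, Section 1.1]). It invalidates the constant-step conclusion as well as its proof.

**Proposition 3.4 (Divergence).** *There is a numerical constant $c_0>0$ with the following property. Let $S=[m]$, $\gamma\in\,]0,1]$ and $m\le c_0\gamma n^2$. With probability at least $1-3e^{-c_0n}$, mirror descent with kernel $\psi_0$ and step-size $\gamma$ satisfies $\|x_k\|\ge2^k\|x_0\|$ on a nonempty open set of initializers.*

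The remedy is to postpone the large step-size until the residual is small.

**Proposition 3.5 (Recovery).** *There is a numerical constant $c_1>0$ with the following property. Let Assumption 2.1 hold, as it does in both regimes of Theorem 3.1. Run mirror descent with kernel $\psi_0$. Use step-size $1/(4\Lambda^2)$ until the first index $k_0$ with $f(x_{k_0})\le c_1f(0)/\Lambda^2$, and step-size $2/5$ from then on. For almost every $x_0$, the index $k_0$ is finite and*

$$\operatorname{err}(x_k)^2\le8\Big(1-\tfrac13\min(\|\bar x\|^2,1)\Big)^{k-k_0}\operatorname{err}(x_{k_0})^2,\qquad k\ge k_0 .$$

These two propositions are proved in Appendices B.3 and B.4.

## Appendix A. Proofs for the Deterministic Case

Multiplying $\bar x$ and $x_0$ by the same positive number rescales the iterates of $F_\gamma$ by that number. We therefore take $\bar x=e$ throughout this appendix.

### A.1 Estimates near the solution

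**Lemma A.1.** *For all $x$, $\operatorname{err}(x)^2\le4f(x)/f(0)$. If $\Lambda\operatorname{err}(x)\le1$, then*

$$f(x)/f(0)\le9\operatorname{err}(x)^2\qquad\text{and}\qquad\operatorname{err}(F_{3/2}(x))\le3\Lambda\operatorname{err}(x)^2 .$$

*Proof.* Assumption 2.1 gives $3(1-\varrho)\le4f(0)\le3(1+\varrho)$. Since $\max_\pm\|x\pm e\|\ge1$,

$$4f(x)=\langle x-e,M(x+e)(x-e)\rangle\ge(1-\varrho)\|x-e\|^2\|x+e\|^2\ge(1-\varrho)\operatorname{err}(x)^2 .$$

This proves the first claim.

By symmetry, let $x=e+h$ with $\|h\|=\operatorname{err}(x)\le1/\Lambda$. The second claim follows from

$$4f(x)\le8\|h\|_Y^2+2\Lambda^2\|h\|^4\le(26+24\varrho)\|h\|^2.$$

Write $F_{3/2}(x)=e+h^+$. We have $\nabla\psi(e+h)=Ye+3Yh+3M(h)e+M(h)h$. The terms linear in $h$ cancel in the update:

$$\nabla\psi(e+h^+)-Ye=\tfrac32Yx-\tfrac12\nabla\psi(x)-Ye=-\tfrac32M(h)e-\tfrac12M(h)h .$$

Take the inner product with $h^+$. Inequality (2) and Cauchy–Schwarz over the measurements give

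$$\tfrac34\|h^+\|_Y^2\le\tfrac32\Lambda\|h\|^2\|h^+\|_Y+\tfrac12\Lambda^2\|h\|^3\|h^+\| .$$

As $Y\succeq(1-\varrho)I$, we obtain $\|h^+\|\le\frac8{3(1-\varrho)}\Lambda\|h\|^2\le3\Lambda\|h\|^2$. ∎

### A.2 Contraction away from the equator

In the rest of Appendix A we divide $f$, $\psi$, $M$ and $Y$ by $1-\varrho$. This changes neither $F_\gamma$, nor $\hat x$, nor $f/f(0)$. Let $R$ be the symmetric four-linear form with $R(x,x,x,x)=4\psi(x)-3\|x\|^4$. Then $R(x,x,v,v)=\langle v,(M(x)-G(x))v\rangle$, and Assumption 2.1 yields

$$R(x,x,v,v)\ge0,\qquad Y=I+2ee^\top+E,\qquad 0\preceq E\preceq\kappa^4I,$$

where $\langle u,Ev\rangle=R(e,e,u,v)$. Cauchy–Schwarz for the nonnegative form $R(z,z,\cdot,\cdot)$ gives

$$R(z,z,z,e)^2\le R(z,z,e,e)\,R(z,z,z,z)\le\kappa^4\|z\|^2R(z,z,z,z).\tag{4}$$

Split the space into a closed equatorial zone and two open caps:

$$\mathcal Z=\{x:|x^\parallel|\le\kappa\|x^\perp\|\},\qquad\mathcal C_\pm=\{x:\pm x^\parallel>\kappa\|x^\perp\|\}.$$

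Let $\theta(x)\in[0,\pi/2]$ be the angle between $x\neq0$ and the line $\mathbb Re$.

**Lemma A.2.** *$F(\mathcal C_\pm)\subset\mathcal C_\pm$, and $\tan\theta(F(x))\le q\tan\theta(x)$ for $x\in\mathcal C_\pm$.*

*Proof.* By oddness and homogeneity, take $x=e+u$ with $u\perp e$ and $s=\|u\|<1/\kappa$. The point $z=F(x)$ satisfies

$$3\|z\|^2z+R(z,z,z,\cdot)=3e+u+Ex.\tag{5}$$

Here $\|Ex\|\le2\kappa^3$, and the right side has norm at most $2/\kappa$. Testing (5) against $z$ gives

$$2\sqrt3\,\|z\|^2R(z,z,z,z)^{1/2}\le3\|z\|^4+R(z,z,z,z)\le2\|z\|/\kappa .$$

By (4), $|R(z,z,z,e)|\le\kappa/\sqrt3$. Testing (5) against $e$ then gives $|3\|z\|^2z^\parallel-3|\le\kappa$. We may thus write $z=\beta(e+v)$ with $v\perp e$ and $t=\|v\|$, where

$$0<\beta\le1.01,\qquad3\beta^3(1+t^2)\ge3-\kappa.\tag{6}$$

Since $\nabla\psi(z)-\nabla\psi(e)=Yu$, inequality (2) gives

$$\sqrt3\,|\beta-1|\le\|z-e\|_Y\le\tfrac43\|u\|_Y\le\tfrac43\sqrt{1+\kappa^4}\,s .$$

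Hence $|\beta-1|\le s$ and $|1-\beta^3|\le4s$.

Put $w=e+v$. Then

$$R(w,w,w,v)=\langle Ee,v\rangle+3R(e,e,v,v)+3R(e,v,v,v)+R(v,v,v,v)\ge\langle Ee,v\rangle,$$

by the first inequality in (4) and because $3a^2-3ab+b^2\ge0$ for all real $a,b$. Testing (5) against $v$ and using (6), we get

$$(3-\kappa)t^2\le\langle u+Eu,v\rangle+(1-\beta^3)\langle Ee,v\rangle\le(1+5\kappa^4)st .$$

Therefore $t\le qs$. Since $\beta>0$, this also shows $z\in\mathcal C_+$. ∎

### A.3 Expansion near the equator

Define the cone $\mathcal K=\{h:h^\parallel\ge\|h^\perp\|\}$.

**Lemma A.3.** *Let $x\ne0$ and $z=F(x)\in\mathcal Z$. If $h\in\mathcal K\setminus\{0\}$, then $h^+=DF(x)h$ lies in $\mathcal K\setminus\{0\}$, and*

$$\frac{(h^+)^\parallel}{\|z\|}\ge\frac1q\,\frac{h^\parallel}{\|x\|}.$$

*Proof.* Lemma A.2 implies $x\in\mathcal Z$. We have

$$DF(x)=\frac{BY}{3\|z\|^2},\qquad B=M(z/\|z\|)^{-1},\qquad0\prec B\preceq I .$$

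We have no useful upper bound on $M(z)$, but its value in the direction $e$ is controlled by $Y$:

$$\langle e,M(z)e\rangle=\langle z,Yz\rangle\le(1+\kappa^2)^2\|z\|^2.\tag{7}$$

Consequently $\langle e,Be\rangle\ge\langle e,B^{-1}e\rangle^{-1}\ge1-2\kappa^2$. Since $0\preceq I-B\preceq I$,

$$\|(I-B)e\|^2\le\langle e,(I-B)e\rangle\le2\kappa^2 .$$

Normalize $h^\parallel=1$. Then $Yh=3e+h^\perp+Eh$, with $\|h^\perp\|\le1$ and $\|Eh\|\le\sqrt2\kappa^4$. It follows that

$$(BYh)^\parallel\ge3-6\kappa^2-\sqrt2\kappa-\sqrt2\kappa^4\ge3-2\kappa,$$

$$\|(BYh)^\perp\|\le3\sqrt2\kappa+1+\sqrt2\kappa^4\le2 .$$

Thus $h^+\in\mathcal K\setminus\{0\}$.

Finally, $3\|z\|^4\le\langle\nabla\psi(z),z\rangle=\langle Yx,z\rangle$. As $x\in\mathcal Z$, this gives

$$3\|z\|^3\le\|Yx\|\le\big(\sqrt{1+8\kappa^2}+\kappa^4\big)\|x\|\le(1+5\kappa^2)\|x\|.$$

The claim follows from $(3-2\kappa)/(1+5\kappa^2)\ge3-3\kappa=1/q$. ∎

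**Lemma A.4.** *Suppose that $x'-x\in\mathcal K$ and that $F^k(x),F^k(x')\in\mathcal Z$. Then*

$$(x'-x)^\parallel\le2.2\,\kappa\,q^k\max(\|x\|,\|x'\|).$$

*Proof.* Assume $x\ne x'$. By Lemma A.2, both points lie in $\mathcal Z$. The segment $c_0(t)=x+t(x'-x)$, $t\in[0,1]$, avoids the origin. Otherwise $x'-x$ would be a multiple of $x$ or $x'$, and so would lie in $\mathcal Z\cap\mathcal K=\{0\}$.

Consider the smooth curve $c=F^k\circ c_0$ and the function $\mu=c^\parallel/\|c\|$. Note that $c(t)\in\mathcal Z$ exactly when $|\mu(t)|\le\kappa'$, where $\kappa'=\kappa/\sqrt{1+\kappa^2}$.

At such a time $t$, all earlier iterates of $c_0(t)$ lie in $\mathcal Z$, by Lemma A.2. Applying Lemma A.3 $k$ times shows that $\dot c(t)\in\mathcal K$ and

$$\dot\mu\ge\frac{\dot c^\parallel-|\mu|\,\|\dot c\|}{\|c\|}\ge(1-\sqrt2\kappa)\frac{\dot c^\parallel}{\|c\|}\ge(1-\sqrt2\kappa)\,q^{-k}\frac{(x'-x)^\parallel}{\max(\|x\|,\|x'\|)}>0.\tag{8}$$

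The curve cannot leave $\mathcal Z$. Indeed, if $\mu(t_0)>\kappa'$, there is a first later time at which $\mu=\kappa'$, because $c(1)\in\mathcal Z$. At that time $\dot\mu\le0$, contradicting (8). If $\mu(t_0)<-\kappa'$, the last earlier time at which $\mu=-\kappa'$ gives the same contradiction.

So (8) holds on all of $[0,1]$. Integrate it and use $\mu(1)-\mu(0)\le2\kappa$. ∎

### A.4 Proof of Theorem 2.3

**Construction of $W$.** Let $\mathcal U_\pm=\bigcup_{k\ge0}F^{-k}(\mathcal C_\pm)$. These sets are open, and they are disjoint by Lemma A.2. The complement of their union is

$$W=\{x:F^k(x)\in\mathcal Z\text{ for all }k\ge0\},$$

which is invariant under multiplication by real scalars.

For $u\perp e$, the line $u+\mathbb Re$ meets both $\mathcal U_+$ and $\mathcal U_-$. By connectedness it meets $W$. Letting $k\to\infty$ in Lemma A.4 shows that distinct points $x,x'\in W$ satisfy $|(x'-x)^\parallel|<\|(x'-x)^\perp\|$.

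Hence $W$ is the graph of a $1$-Lipschitz function $g$, which is odd and positively homogeneous. The inclusion $W\subset\mathcal Z$ gives $|g(u)|\le\kappa\|u\|$. By connectedness again, the open half-line above $g(u)$ lies in $\mathcal U_+$, and the one below lies in $\mathcal U_-$.

**(i)** Orbits that start in $W$ stay in the closed set $\mathcal Z$, which does not contain $\pm e$. If $x_0\in\mathcal U_\pm$, Lemma A.2 gives $x_k/\|x_k\|\to\pm e$. By homogeneity,

$$\log\|x_{k+1}\|=\tfrac13\log\|x_k\|+\log\big\|F(x_k/\|x_k\|)\big\| .$$

The last term tends to $0$ because $F(\pm e)=\pm e$. Thus $\|x_k\|\to1$.

**(ii)** Write $\Gamma=\Gamma(x_0)$ and $\theta_k=\theta(x_k)$. Let $l$ be the first index with $x_l\notin\mathcal Z$.

For $k<l$, apply Lemma A.4 to $x_0$ and $x_0^\perp+g(x_0^\perp)e\in W$, in the appropriate order. Both points have norm at most $\sqrt{1+\kappa^2}\|x_0^\perp\|$, so

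$$1/\kappa\le3\Gamma q^k\qquad(k<l).\tag{9}$$

If $l\ge1$, then (9) and $q\ge1/3$ give $\tan\theta_l<1/\kappa\le9\Gamma q^l$. If $l=0$, then $|g(x_0^\perp)|<|x_0^\parallel|$, so $\tan\theta_0\le2\Gamma$. Using (9) before time $l$ and Lemma A.2 from then on, we obtain

$$\sin\theta_k\le9\Gamma q^k\qquad\text{for all }k\ge0 .$$

It remains to pass from angles to distances. Let $x$ be a unit vector with $x^\parallel\ge0$. Then $\|x-e\|\le\sqrt2\sin\theta(x)$. Since $I\preceq Y\preceq(3+\kappa^4)I$,

$$\|\hat x-x\|=\frac{\big|\|e\|_Y-\|x\|_Y\big|}{\|x\|_Y}\le1.8\,\|x-e\| .$$

Hence $\operatorname{err}(\hat x)\le4\sin\theta(x)$, which proves (ii).

**(iii)** We have $DF(\pm e)=(3Y)^{-1}Y=I/3$. Since $F$ is injective, no iterate equals $\pm e$. The claim follows from (i).

**(iv)** When $1296\Lambda\Gamma q^k\le1$, claim (ii) gives $\operatorname{err}(\hat x_k)\le1/(36\Lambda)$. By Lemma A.1, $f(\hat x_k)\le f(0)/(12\Lambda)^2$, so the loop has ended by then.

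Whenever the loop ends, Lemma A.1 gives $3\Lambda\operatorname{err}(z_0)\le1/2$. By induction, the same lemma gives $3\Lambda\operatorname{err}(z_j)\le2^{-2^j}$. ∎

## Appendix B. Proofs for Random Measurements

We use the following standard facts; see [22]. Let $X$ be a $j\times l$ standard Gaussian matrix.

- A function of $X$ that is $1$-Lipschitz for the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- $\mathbb P(\|X\|>\sqrt j+\sqrt l+t)\le e^{-t^2/2}$. If $j\ge l$, then $\mathbb P(\sigma_{\min}(X)<\sqrt j-\sqrt l-t)\le e^{-t^2/2}$.
- Chevet's inequality gives $\mathbb E\|X\|_{2\to4}\le\sqrt l+(3j)^{1/4}$.
- $\mathbb P(\chi_j^2\le j/2)\le e^{-j/16}$.
- For a unit vector $v$ and $x$ uniform on $\mathbb S^{n-1}$, $\mathbb P(|\langle v,x\rangle|>t)\le2e^{-nt^2/2}$.

### B.1 Uniform one-sided bounds

**Lemma B.1 (Rows with large correlation).** *Let $n\le N\le m$. With probability at least $1-e^{-N}$, we have $\|A\|^2\le25m$ and, for all unit $x$ and all $t>0$,*

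$$\|A_{J(x,t)}\|^2\le18N+30me^{-t/30},\qquad J(x,t)=\{r:\langle a_r,x\rangle^2>t\}.$$

*Proof.* For each set $J$ of size $j\ge1$, apply the operator norm bound with deviation $(2N+4j\log(\mathrm em/j))^{1/2}$, where $\mathrm e=\exp(1)$. There are at most $(\mathrm em/j)^j$ such sets. The total failure probability is therefore at most $e^{-N}\sum_{j\ge1}e^{-j}\le e^{-N}$. Outside this event,

$$\|A_J\|^2\le9N+15j\log(\mathrm em/j)\qquad\text{for all }J .$$

Taking $J=[m]$ gives the first claim.

For $J=J(x,t)$, we have $tj\le\|A_J\|^2$. The inequality $\log s\le s-1$ gives $j\log(\mathrm em/j)\le tj/30+me^{-t/30}$. Therefore $\|A_J\|^2\le9N+\frac12\|A_J\|^2+15me^{-t/30}$, which is the second claim. ∎

**Lemma B.2.** *There is $C_1=C_1(\kappa)$ such that the following holds for $\tau\ge C_1$ and $m\ge C_1\tau n$. With probability at least $1-3e^{-m/(C_1\tau)}$, we have $\|A\|^2\le25m$, and Assumption 2.1 holds with $S=S_\tau$ for all $\bar x\ne0$.*

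*Proof.* Work on the event of Lemma B.1 with $N=m/(C_1\tau)$. For $K\ge1$ and unit vectors $x,v$, put

$$\varphi(t)=\min(t^2,K),\qquad Z(x,v)=\frac1m\sum_{r=1}^m\varphi(\langle a_r,x\rangle)\varphi(\langle a_r,v\rangle).$$

With $\xi\sim\mathcal N(0,1)$, Cauchy–Schwarz gives

$$0\le\langle v,G(x)v\rangle-\mathbb EZ(x,v)\le2\sqrt3\,\big(\mathbb E\,\xi^4\mathbf 1_{\xi^2>K}\big)^{1/2}.$$

Fix $K=K(\kappa)$ so large that this bound and $(30K+900)e^{-K/30}$ are both at most $\varrho/4$.

*Concentration of $Z$.* Since $\|A\|\le5\sqrt m$, both $Z$ and $\mathbb EZ$ are $10K^{3/2}$-Lipschitz in each argument. Take a net of the sphere with radius $\eta=\varrho/(320K^{3/2})$ and at most $(3/\eta)^n$ points. By Hoeffding's inequality, $|Z-\mathbb EZ|\le\varrho/8$ at all pairs of net points, except with probability

$$2(3/\eta)^{2n}\exp\big(-m\varrho^2/(32K^4)\big)\le2e^{-N}$$

when $C_1$ is large. Passing from the net to the sphere costs another $\varrho/8$. Hence

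$$|Z(x,v)-\langle v,G(x)v\rangle|\le\varrho/2\qquad\text{for all unit }x,v.\tag{10}$$

*Lower bound.* For any signal, at most $m/\tau$ indices are discarded, and each summand of $Z$ is at most $K^2$. If $\tau\ge2K^2/\varrho$, then (10) and $G(x)\succeq I$ give

$$\frac1m\sum_{r\in S_\tau}\varphi(\langle a_r,x\rangle)\varphi(\langle a_r,v\rangle)\ge(1-\varrho)\langle v,G(x)v\rangle.\tag{11}$$

This implies (H.1).

*Upper bound.* Let $\|\bar x\|=1$. Every retained intensity is at most $25\tau$. For real numbers $b,u$ with $b^2\le25\tau$,

$$b^2u^2\le\varphi(b)\varphi(u)+Ku^2\mathbf 1_{u^2>K}+u^2\int_K^{25\tau}\mathbf 1_{b^2>t}\,dt .$$

Sum this over $r\in S_\tau$ with $b=\langle a_r,\bar x\rangle$ and $u=\langle a_r,v\rangle$. Lemma B.1 yields

$$\begin{aligned}\langle v,Yv\rangle&\le Z(\bar x,v)+\frac Km\|A_{J(v,K)}\|^2+\frac1m\int_K^{25\tau}\|A_{J(\bar x,t)}\|^2dt\\&\le Z(\bar x,v)+\frac{450}{C_1}+(30K+900)e^{-K/30}.\end{aligned}$$

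For $C_1\ge1800/\varrho$, (H.2) follows from (10). ∎

### B.2 Proof of Proposition 3.3

Here $c,C>0$ depend only on $\alpha$ and $\kappa$, and we normalize $\|\bar x\|=1$. By (11) and $\|A\|^2\le25m$, the eigenvalues of $A_S^\top A_S/m$ lie in $[1/(2K),25]$.

**Two norm estimates.** Choose $\nu>0$ with $\alpha\nu\le1/16$ and $\alpha\nu\log(\mathrm e/\nu)\le1/64$. Apply the smallest singular value bound with $t=\sqrt n/4$, and take a union bound over sets of size $\lfloor\nu m\rfloor$. Except with probability $e^{-n/64}$, we get $\sigma_{\min}(A_J^\top)\ge\sqrt n/2$ for all nonempty $J$ with $|J|\le\nu m$.

Let $w\in\mathbb R^S$, and let $w_J$ be its restriction to such a set $J\subset S$, extended by zero. Since $A_S^\top=A_S^\top P$, we have $\|w_J\|\le10\sqrt\alpha\,\|Pw_J\|$. Thus

$$\|w\|\le C\big(\|Pw\|+\|w_{S\setminus J}\|\big)\qquad(|J|\le\nu m).\tag{12}$$

Next, let $Q$ be diagonal with entries $\varphi(\langle a_r,z\rangle/\|z\|)^{1/2}\le\sqrt K$, $r\in S$. By (11), $\|Qd\|^2\ge\|d\|^2/50$ on the range of $A_S$. So for every $d\in\mathbb R^S$,

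$$\|d\|\le C\big(\|Qd\|+\|(I-P)d\|\big).\tag{13}$$

**(i)** By (H.1), $\|z\|\le1$. Put $u=A_Sz$. The equation $\nabla\psi(z)=p$ means $Pu^3=b$, so $s=u+u^3$ is a fixed point of (3).

We have $\|u\|,\|b\|\le C\sqrt m$. At most $\nu m$ entries of $u^2$ exceed a large constant, so (12) gives $\|u^3\|\le C\sqrt m$. Hence $\|s\|\le C\sqrt m$.

Let $d=u_j-u$ and $w=u_j^3-u^3$. Then $w[r]=\lambda_rd[r]$, where

$$\tfrac34u[r]^2\le\lambda_r\le\tfrac32\big(u[r]^2+u_j[r]^2\big).$$

Moreover, $s_j-s=d+w$ and $s_{j+1}-s=Pd+(I-P)w$. Therefore

$$\Delta_j:=\|s_j-s\|^2-\|s_{j+1}-s\|^2=\|(I-P)d\|^2+\|Pw\|^2+2\langle d,w\rangle\ge0.\tag{14}$$

In particular $\|d\|\le\|s_j-s\|\le\|s\|$, and so $\sum_r\lambda_r\le Cm$.

For a large constant $L$, the set $J=\{r:\lambda_r>L\}$ has at most $\nu m$ elements, and $\|w_{S\setminus J}\|^2\le L\langle d,w\rangle$. By (12), $\|w\|^2\le C\Delta_j$. Also $\langle d,w\rangle\ge\frac34\|z\|^2\|Qd\|^2$, so (13) gives $\|d\|^2\le C\Delta_j/\|z\|^2$.

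Together these show $\Delta_j\ge c\|z\|^2\|s_j-s\|^2$. Claim (i) follows because $\|z^{(j)}-z\|\le C\|s_j-s\|/\sqrt m$.

**(ii)** We first bound $\|z\|$ from below along the exact trajectory, using the monotonicity of nonlinear inverse power iterations (compare [13]). Put $|x|_\psi=(4\psi(x))^{1/4}$ and $\chi(x)=|x|_\psi/\|x\|_Y$. For $x^+=F(x)$, the Hölder and Cauchy–Schwarz inequalities give

$$\|x\|_Y^2=\langle\nabla\psi(x^+),x\rangle\le|x^+|_\psi^3|x|_\psi,\qquad|x^+|_\psi^4=\langle Yx,x^+\rangle\le\|x\|_Y\|x^+\|_Y .$$

Multiplying these shows $\chi(x^+)\le\chi(x)$. The first inequality then gives $\|x^+\|_Y^3\ge\|x\|_Y/\chi(x)^4$.

With probability at least $1-\delta$, we have $\max_r\langle a_r,x_0\rangle^2\le50\alpha\log(2m/\delta)$, and hence $\chi(x_0)^4\le C\log(2m/\delta)$. Thus, for each $p_k=Yx_k/\|Yx_k\|$,

$$\|(\nabla\psi)^{-1}(p_k)\|^3\ge c/\log(2m/\delta).\tag{15}$$

We now account for inexact steps. For any unit $p$, the solution $z$ satisfies $\|z\|^3\ge\Lambda^{-2}\ge(25m)^{-2}$. The Jacobian of $(\nabla\psi)^{-1}$ at $p$ has norm at most $\|z\|^{-2}$. So the maps sending $p$ to $z$, to $\hat z$ and to $Yz/\|Yz\|$ are all $m^C$-Lipschitz on the unit sphere.

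By Theorem 3.1(iii), with probability at least $1-\delta$, $k=O(\log(n/(\delta\epsilon)))$ exact steps give error $\epsilon/2$. Solve each step to accuracy $\zeta=\epsilon m^{-C'(k+1)}$, with $C'$ large. By the Lipschitz bounds, the output changes by at most $\epsilon/2$, and (15) persists along the computed trajectory with a smaller $c$. By (i), each step needs $O(\log(2m/\delta)\log(1/\zeta))$ iterations of (3).

Finally, $A_S^\top A_S$ has bounded condition number. Richardson iteration therefore applies its inverse, and hence $P$, to accuracy $\zeta^C$ in $O(mn\log(1/\zeta))$ operations. The identity (14) holds for any two inputs of the inner map, so that map is nonexpansive and these errors only add up. Multiplying the three counts proves the claim. ∎

### B.3 Proof of Proposition 3.4

Take $\eta=10^{-2}$ and $c_0=10^{-9}$, so that $(3m)^{1/4}\le\eta\sqrt n$. Let $\omega=a_1/\|a_1\|$, and let $A'$ be $A$ without its first row. With probability at least $1-3e^{-c_0n}$,

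$$\|a_1\|^2\ge n/2,\qquad\|A'\omega\|_4\le2\eta\sqrt n,\qquad\|A'\|_{2\to4}\le3\sqrt n .$$

The second bound uses the independence of $A'$ and $\omega$.

Let $v$ be a unit vector with $\|v-\omega\|<\eta$. Then $\langle a_1,v\rangle^3a_1=\lambda\omega$ with $\lambda\ge n^2/5$. Also $\|A'v\|_4\le5\eta\sqrt n$, so Hölder's inequality gives $\|A'^\top(A'v)^3\|\le375\eta^3n^2$.

For $x=tv$ with $t>(1+\|Y\|)^{1/2}$, the next iterate satisfies

$$\nabla\psi_0(x^+)=t^3v+t(I+\gamma Y)v-\frac{\gamma t^3}m\big(\lambda\omega+A'^\top(A'v)^3\big)=-\frac{\gamma\lambda t^3}m(\omega+\xi),$$

where $\|\xi\|\le1875\eta^3+10c_0\le\eta/4$.

Since $\nabla\psi_0(x^+)=(1+\|x^+\|^2)x^+$, the direction of $x^+$ lies within $\eta/2$ of $-\omega$. Moreover, $\|x^+\|^3+\|x^+\|\ge t^3/(10c_0)\ge10t^3$, which forces $\|x^+\|\ge2t$.

The iteration is odd. The open set of these points $\pm tv$ is therefore invariant, and the norm at least doubles at each step. ∎

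### B.4 Proof of Proposition 3.5

**The first phase ends.** A critical point $x\notin\overline{\mathcal X}$ of $f$ is fixed by $F$, so it lies in $W\subset\mathcal Z$. In the normalization of Appendix A.2, (7) gives $3\|x\|^4\le4\psi(x)=\|x\|_Y^2\le(1+\kappa^2)^2\|x\|^2$. Hence

$$\langle e,\nabla^2f(x)e\rangle=3\|x\|_Y^2-\|e\|_Y^2\le(1+\kappa^2)^4-3<0 .$$

We now use the deterministic theorem of [12, Section 2.4], which does not rely on any concentration bound. For coercive $f$ and a constant step-size below $1/(3\Lambda^2)$, it states that mirror descent with kernel $\psi_0$ converges, from almost every initializer, to a critical point with positive semidefinite Hessian. Our $f$ is coercive by (H.1), and the limit must lie in $\overline{\mathcal X}$. So $k_0$ is finite for almost every $x_0$.

**The second phase.** Return to the original normalization. Let $\eta\le1$, $\rho=\eta\|\bar x\|/\Lambda$ and $x=\bar x+h$ with $\|h\|\le\rho$. Then $\|M(h)\|\le\eta^2\|\bar x\|^2$, and Cauchy–Schwarz gives

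$$\|\nabla^2f(x)-2Y\|\le6\sqrt{\|Y\|\|M(h)\|}+3\|M(h)\|\le15\eta\|\bar x\|^2 .$$

Also $\nabla^2\psi_0(x)=I+G(x)$ and $\|G(x)-G(\bar x)\|\le9\eta\|\bar x\|^2$.

Put $\sigma=\min(\|\bar x\|^2,1)$ and $L=1+\|\bar x\|^2$. We have $G(\bar x)\succeq\|\bar x\|^2I$ and $\sigma(I+G(\bar x))\preceq2G(\bar x)$. So for a small numerical $\eta$, throughout this ball,

$$\tfrac56\sigma\nabla^2\psi_0\preceq\nabla^2f\preceq\tfrac52\nabla^2\psi_0,\qquad\tfrac L2I\preceq\nabla^2\psi_0\preceq4LI.\tag{16}$$

Suppose $\|h\|<\rho/8$ and $\gamma=2/5$. Then (16) gives $\|\nabla\psi_0(x^+)-\nabla\psi_0(\bar x)\|\le4L\|h\|<L\rho/2$. For a point outside the ball this difference is at least $L\rho/2$, by (16) and the convexity of $\psi_0$. Thus $x^+$ lies in the ball, and (1) gives

$$D_{\psi_0}(\bar x,x^+)\le(1-\sigma/3)D_{\psi_0}(\bar x,x).$$

On the ball, $\frac L4\|h\|^2\le D_{\psi_0}(\bar x,x)\le2L\|h\|^2$.

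Choose $c_1=(\eta/48)^2$. By Lemma A.1, $x_{k_0}$ lies within $\rho/24$ of one of $\pm\bar x$, say $\bar x$. Since $\sqrt8/24<1/8$, induction keeps all later iterates within $\rho/8$ of $\bar x$ and proves the stated bound. ∎
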